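# Propensity-Scored Matrix Factorization: Minimax Bounds for Absolute and Squared Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighting ratings by their inverse propensities is a standard way to train matrix factorization models under selection bias. We ask how much better a low-rank learner can do when the ratings are bounded but otherwise arbitrary, and are revealed independently with known propensities of at most 1/2. For absolute error and bounded rank-$d$ predictions, we determine the minimax excess risk for each propensity matrix up to a universal constant. Unclipped propensity weighting attains it. For squared error, we compare rank-$2d$ predictions with the best rank-$d$ matrix. We determine this minimax excess risk for each propensity matrix up to logarithmic factors, provided that $d^4$ is at most the larger dimension.

## 1. Introduction

A recommender system sees some ratings far more often than others. An active user's opinion of a blockbuster is likely to be recorded, while whole regions of the rating matrix are almost never revealed. Schnabel et al. (2016) proposed to correct this imbalance with Inverse Propensity Scoring (IPS) inside Empirical Risk Minimization (ERM). Their approach does not require the rating model to be correct.

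Their generalization bound grows with the sum of the squared inverse propensities, so a single rarely observed entry can make it vacuous. They also suggest that inflating small propensities may help. This leaves open whether only the bound can be improved, or also the learner. We study this question for each propensity matrix separately, assuming independent observations with known propensities in $(0,1/2]$.

We make four contributions. First, for Mean Absolute Error (MAE), we find the minimax excess risk of learners that output a bounded rank-$d$ matrix, up to a universal constant. Propensity-scored ERM attains it without clipping. Second, for Mean Squared Error (MSE), we find up to logarithms the minimax excess risk of rank-$2d$ learners against the best rank-$d$ matrix, when $d^4$ is at most the larger dimension. This is our main result. The rate is a sum of single-user terms in which the item factors are held fixed, or the reverse. Third, we show that optimized weights followed by one singular value decomposition (SVD) come within a factor $d$ of this rate, up to logarithms and for every $d$. Fourth, we give an example with $d=1$ in which the extra rank is necessary.

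## 2. Related Work

Minimax rates for noisy matrix completion are known under uniform sampling (Koltchinskii et al., 2011). Extensions to non-uniform sampling typically depend on the smallest propensity (Klopp, 2014), or measure error in a norm adapted to the sampling pattern (Negahban & Wainwright, 2012; Foucart et al., 2021). Ma & Chen (2019) and Mao et al. (2021) analyze inverse weighting with estimated propensities. Closest to our question is Xi et al. (2024). They assume a correct Gaussian factor model, and their upper bound needs monotone propensities. Their entrywise bounds match for certain block patterns, up to logarithms and the dependence on the rank. We assume no rating model and no pattern, and we track the rank. To our knowledge, matching bounds of this kind are new for both losses.

For estimating a single policy value, Ma et al. (2022) showed that it is minimax optimal, up to constants, to weight some observations and give up on the rest. Our MAE rate applies such a trade-off to every row and column. The semidefinite program in our MSE rate is of a type familiar from linear minimax estimation (Pilz, 1986; Juditsky & Nemirovski, 2018).

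Several tools are borrowed. Lemma B.1 combines arguments of Srebro & Shraibman (2005) and Gittens & Tropp (2009). Lemma C.4 is the relative concavity of rank truncation (Liu & Barber, 2020). We also use minimum-distance estimation (Yatracos, 1985), the split into light and heavy entries (Friedman et al., 1989), and the description of a solution by a small sample (Goldreich et al., 1998). The main new step is the covering bound in Lemma C.2.

## 3. Minimax Excess Risk for Recommendation

Consider a toy example with $n=2k^2$ users and as many items, both divided into $2k$ niches of size $k$. Users already own the items of their own niche and are almost never asked about them. These entries have propensity $n^{-3}$, and all others have propensity $1/2$. About half of the matrix is revealed, yet a bound that sums inverse propensities says nothing. We return to this example below.

In general, there are $U\ge2$ users, $I\ge2$ items, and a fixed rating matrix $Y\in[-1,1]^{U\times I}$. The indicators $O_{u,i}\sim\mathrm{Bernoulli}(P_{u,i})$ are independent, with $0<P_{u,i}\le1/2$. A learner knows $P$, sees $O$ and the revealed ratings, and may randomize. **These assumptions hold throughout**, as does $1\le d\le\min(U,I)$. We omit offset terms from the factorization.

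Let $N=\max(U,I)$ and $L=\log(UI)$. A *line* is a row or a column, and $P_u$ is row $u$ of $P$. The norm $\|\cdot\|_1$ is entrywise. The letters $c,C$ denote positive universal constants that may change between occurrences.

### 3.1 Task 1: Learning under Absolute Error

Let $\mathcal H_d$ contain the matrices of rank at most $d$ with entries in $[-1,1]$. Over learners with output $\hat Y\in\mathcal H_d$, define
$$\mathcal M_{\rm MAE}=\frac1{UI}\inf_{\hat Y}\sup_Y\Big(\mathbb E\|Y-\hat Y\|_1-\min_{H\in\mathcal H_d}\|Y-H\|_1\Big).$$

### 3.2 Task 2: Learning under Squared Error

Over learners whose output has rank at most $2d$, define
$$\mathcal M_{\rm MSE}=\frac1{UI}\inf_{\hat Y}\sup_Y\Big(\mathbb E\|Y-\hat Y\|_F^2-\min_{\operatorname{rank}H\le d}\|Y-H\|_F^2\Big).$$
Section 5.3 explains why we allow the extra rank.

## 4. Propensity-Scored ERM under Absolute Error

For a vector $p$ of propensities, let
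$$K_d(p)=\max\Big\{\sum_j\theta_j:\ 0\le\theta_j\le1,\ \sum_jp_j\theta_j^2\le d\Big\}.$$
This is the largest total shift in one line's mean ratings that leaks only about $d$ nats into the data. Let $K_d(P)$ be the sum of $K_d(p)$ over all $U+I$ lines of $P$. This quantity determines the rate (proof in Appendix B).

**Theorem 4.1 (Minimax Excess MAE).** For every $P$ and $d$ as in Section 3,
$$c\,\frac{K_d(P)}{UI}\le\mathcal M_{\rm MAE}\le6\,\frac{K_d(P)}{UI}.$$
The upper bound is attained by minimizing $\sum_{u,i}O_{u,i}|Y_{u,i}-H_{u,i}|/P_{u,i}$ over $H\in\mathcal H_d$.

For uniform propensities $p$, the rate is $\min\{1,\sqrt{dN/(pUI)}\}$. Theorem 4.2 of Schnabel et al. (2016), with $\log|\mathcal H|$ of order $dN$, has $1/p$ in place of $1/\sqrt p$. In the toy example with $d=1$, the rate is $n^{-1/2}$.

So the bound can be improved greatly. However, no clipping, imputation or other change to the learner improves its worst-case expected excess MAE by more than a constant factor, as long as the output stays in $\mathcal H_d$.

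## 5. Matrix Factorization under Squared Error

### 5.1 The Minimax Rate

We start from one user with propensities $p$ and a fixed matrix $W$ of item factors.

**Definition 5.1 (Fixed-Factor Complexity).** Let
$$\rho(p,W)=\max\big\{\operatorname{tr}(W^T\Sigma W):\ 0\preceq\Sigma\preceq\operatorname{diag}(1/p),\ \Sigma_{jj}\le1\text{ for all }j\big\},$$
$$\Lambda_d^{\rm user}(P)=\max_{W\in\mathbb R^{I\times d},\ \|W\|_{op}\le1}\ \sum_u\rho(P_u,W),$$
and $\Lambda_d(P)=\max\{\Lambda^{\rm user}_d(P),\Lambda^{\rm user}_d(P^T)\}$.

Think of $\Sigma$ as a covariance for the user's ratings. One constraint keeps it below the noise of IPS in every direction, and the other keeps it on the rating scale. Then $\rho$ is the largest variance that such hidden variation can induce in the coefficients $W^Ty$. Although the definition holds one factor fixed, it governs learning both (proof in Appendices C and D).

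**Theorem 5.2 (Minimax Excess MSE).** For every $P$ and $d$ as in Section 3,
$$\frac{c\,\Lambda_d(P)}{UI\,L^2}\le\mathcal M_{\rm MSE}\le\frac{C\,\big(\Lambda_d(P)L^3+d^5L^4\big)}{UI}.$$
If $d^4\le N$, then $\mathcal M_{\rm MSE}$ equals $\Lambda_d(P)/(UI)$ up to logarithmic factors.

The last statement holds because the identity matrix is a feasible $\Sigma$, which gives $\Lambda_d\ge dN$.

For uniform propensities, $\Lambda_d$ is of order $\min\{UI,dN/p\}$, the familiar rate. In general, dropping the diagonal constraint bounds $\Lambda_d$ by $d$ times the largest line sum of $1/P$. This is the variance term in a standard analysis of IPS, and it can be far too large. In the toy example it exceeds $n^3$, while $\Lambda_1\le5n$.

The upper bound has to overcome a circularity. Given the item factors, only a few directions of each user's factor matter, and conversely. But which directions matter depends on the other factor, which is unknown. We show that a small sample of items identifies suitable directions for all users at once. The term $d^5$ is the price of that sample.

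### 5.2 How close can a single matrix of weights get?

The learner behind Theorem 5.2 clips exponentially many test matrices, each in its own way. A cheaper method solves the convex program
$$\kappa=\min_{B\in[0,1]^{U\times I}}\Big\{\|B\|_{op}+\max_{\text{lines }\ell}\Big(\sum_{(u,i)\in\ell}\frac{(1-B_{u,i})^2}{P_{u,i}}\Big)^{1/2}\Big\}.$$
It sets $\omega_{u,i}=(1-B_{u,i})/P_{u,i}$ and replaces weights above $\kappa$ by zero. It then returns the rank-$2d$ truncated SVD of the matrix $(\omega_{u,i}O_{u,i}Y_{u,i})$.

**Proposition 5.3 (Optimized Weights).** For every $P$, $d$ and $Y$ as in Section 3, this method has expected excess MSE at most $Cd\Lambda_1(P)L^2/(UI)$.

The proof is in Appendix E. Since $\Lambda_1\le\Lambda_d$, the method is within a factor $CdL^4$ of $\mathcal M_{\rm MSE}$.

### 5.3 Is the extra rank needed?

Learners confined to a non-convex class can be slow under squared loss (Lee et al., 1998). Selection bias produces this effect in our toy example (proof in Appendix F).

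**Proposition 5.4 (Price of Exact Rank).** In the toy example with $d=1$, every learner with output of rank at most one has worst-case expected excess MSE at least $cn^{-1/2}$. The rank-two method of Section 5.2 achieves $Cn^{-1}\log^2n$.

The lower bound covers rank-one ERM under any choice of weights.

## 6. Conclusions

For bounded rank-$d$ predictions under absolute error, propensity-scored ERM is minimax optimal up to a constant. Under squared error, extra rank can help polynomially, and the fixed-factor complexity describes what rank-$2d$ learners can achieve.

Our MSE bounds leave logarithmic gaps, and for $d^4>N$ they can differ by a further factor of up to $d$. We do not know whether the rate can be attained efficiently for growing $d$. Our characterizations do not cover outputs of unrestricted rank or estimated propensities.

## Appendix A. Tools

We use the following published facts.

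- **(T1)** For $H\in\mathcal H_d$ and any $X$, we have $\langle H,X\rangle\le2\sqrt d\max x^TXy$, where the maximum is over sign vectors. This combines $\gamma_2(H)\le\sqrt d$ with Grothendieck's inequality (Linial et al., 2007).
- **(T2)** For independent symmetric $X_j$ and 1-Lipschitz $f_j$, we have $\mathbb E\sup_t\sum_jX_jf_j(t_j)\le\mathbb E\sup_t\sum_jX_jt_j$, with $t$ ranging over any bounded set (Ledoux & Talagrand, 1991).
- **(T3)** Take independent centered terms, bounded by $b$, with total variance at most $v$. Their sum exceeds $\sqrt{2vt}+bt$ in absolute value with probability at most $2e^{-t}$ (Bernstein's inequality).
- **(T4)** Let $X$ have dimensions at most $N$ and independent centered entries that are standard normal or bounded by 1. Then $\mathbb E\|X\|_{op}^2\le CN$ (Vershynin, 2018).
- **(T5)** For independent positive semidefinite $I\times I$ matrices, $\mathbb E\|\sum_uT_u\|_{op}\le2\|\sum_u\mathbb ET_u\|_{op}+CL\,\mathbb E\max_u\|T_u\|_{op}$ (Tropp, 2016).
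- **(T6)** Let $X$ be $U\times I$ with independent centered entries bounded by $b$, whose variances sum to at most $b^2$ on each line. Then $\mathbb E\|X\|_{op}^2\le Cb^2L^2$ (Tropp, 2016).

In each proof, $M$ denotes $UI$ times the relevant minimax excess risk. For both tasks,
$$M\ge dN/2.\tag{1}$$
To see this, suppose $U\ge I$. Put independent uniform signs in $d$ columns and zeros elsewhere. Then $Y\in\mathcal H_d$, and each unobserved sign costs any learner at least 1 in expectation.

## Appendix B. Proof of Theorem 4.1

Write $K=K_d(P)$.

**Lemma B.1.** If $X$ has independent symmetric entries, then
$$\mathbb E\sup_{H\in\mathcal H_d}\langle H,X\rangle\le2\sqrt d\sum_{\text{lines }\ell}\Big(\sum_{(u,i)\in\ell}\mathbb EX_{u,i}^2\Big)^{1/2}.$$

*Proof.* For signs, $x_uy_i=|x_u+y_i|-1$. By (T2), $\mathbb E\max x^TXy\le\mathbb E\max\sum X_{u,i}(x_u+y_i)$. The right side is the expected sum of the absolute line sums. Apply Jensen's inequality and (T1). ∎

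**Upper bound.** Let $X_{u,i}=\epsilon_{u,i}O_{u,i}/P_{u,i}$, with independent uniform signs $\epsilon$. By unbiasedness, symmetrization and (T2), the expected excess loss of ERM is at most $2\,\mathbb E\sup_H\langle H,X\rangle$.

On a line with $\sum_jp_j\le d$, call every entry *rare*. On any other line, choose $s$ so that $\theta_j=\min(1,s/p_j)$ satisfies $\sum_jp_j\theta_j^2=d$, and call entry $j$ rare if $p_j\le s$. A line has at most $K_d(p)$ rare entries, and $\mathbb E|X_{u,i}|=1$. So the entries that are rare in their row or their column contribute at most $K$ to the expected supremum.

The remaining entries of a line satisfy $\sum_j1/p_j\le d/s^2$. Also $d\le s\sum_j\theta_j\le sK_d(p)$. By Lemma B.1, the remaining entries contribute at most $2K$. The excess loss is therefore at most $6K$.

**Lower bound, first part.** By symmetry, assume that the rows contribute at least $K/2$. Let $\theta^*_u$ attain $K_d(P_u)$. Assign each item independently to a uniform group $g(i)\in\{1,\dots,d\}$, and set
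$$e_{u,g}=\sum_{i:g(i)=g}P_{u,i}(\theta^*_{u,i})^2,\qquad\theta_{u,i}=\frac{\theta^*_{u,i}}{2\sqrt{1+e_{u,g(i)}}}.$$
Since $\mathbb Ee_{u,g(i)}\le2$, Jensen's inequality gives a grouping with $\|\theta\|_1\ge K/(4\sqrt3)$. Fix it. Every cell $(u,g)$ has $\sum_{i:g(i)=g}P_{u,i}\theta_{u,i}^2\le1/4$.

Draw independent uniform signs $\sigma_{u,g}$. Then draw independent ratings $Y_{u,i}\in\{\pm1\}$ with means $\mu_{u,i}=\sigma_{u,g(i)}\theta_{u,i}$. For $H\in\mathcal H_d$, the loss is $UI-\langle H,Y\rangle$. The comparator $H_{u,i}=\sigma_{u,g(i)}$ has $\mathbb E\langle H,Y\rangle=\|\theta\|_1$.

Under either sign, the data of a cell have Kullback–Leibler divergence at most $1/4$ from data with mean-zero ratings. By Pinsker's inequality, the two laws are within $1/\sqrt2$ of each other in total variation. Hence $\mathbb E|\mathbb E[\sigma_{u,g}\mid\text{data}]|\le1/\sqrt2$, and $\mathbb E\langle\hat Y,\mu\rangle\le\|\theta\|_1/\sqrt2$. We bound $\mathbb E\langle\hat Y,Y-\mu\rangle$ by symmetrizing given $\sigma$ and applying Lemma B.1. This yields
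$$M\ge K/24-C\sqrt d\,(U\sqrt I+I\sqrt U).\tag{2}$$

**Lower bound, second part.** It remains to show that the subtracted term in (2) is at most $CM$. Assume now that $U\ge I$. We prove $M\ge cU\sqrt{dI}$. This follows from (1) if $d>U/2$, so let $d\le U/2$. We may raise all propensities to $1/2$, since a learner can discard observations.

Split the items into $d$ groups of size at least $I/(2d)$. Let $\Pi$ project onto the vectors that are constant on groups. Give the first $U_0=\lceil U/2\rceil$ users the ratings
$$A_{u,i}=\cos\big(\pi(u-\tfrac12)(g(i)-1)/U_0\big).$$
By orthogonality of the cosine basis, the row space of $A$ is the range of $\Pi$, and $\sigma_d(A)^2\ge UI/(8d)$. Give the other users independent uniform signs. Let $X$ contain their observed signs, with zeros elsewhere. In each of their cells, let $a$ and $b$ be the sums of the observed and the unobserved signs.

Split the learner's output into blocks $H_0,H_1$ for the two sets of users. Put $e=\|A-H_0\|_F$, and let $\Pi'$ project onto a $d$-dimensional space containing the rows of the output. The two projections have equal rank, so
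$$e\ge\|A\Pi'^\perp\|_F\ge\sigma_d(A)\|\Pi\Pi'^\perp\|_F=\sigma_d(A)\|\Pi'\Pi^\perp\|_F.$$
The nuclear norm of $H_1\Pi^\perp$ is therefore at most $\|H_1\|_F\|\Pi'\Pi^\perp\|_F\le\sqrt{8d}\,e$. Moreover, $H_1\Pi$ is constant on cells with entries in $[-1,1]$, and $\|A-H_0\|_1\ge e^2/2$. Hence
$$\langle H_1,X\rangle-\|A-H_0\|_1\le\sum_{\rm cells}|a|+4d\|X\|_{op}^2.$$
The comparator copies $A$ and takes the majority sign in each remaining cell. By (T4),
$$M\ge\sum_{\rm cells}\big(\mathbb E|a+b|-\mathbb E|a|\big)-CdU.$$

The law of $(a,b)$ is invariant under swaps and sign changes. Thus
$$\mathbb E|a+b|-\mathbb E|a|=\tfrac12\mathbb E\big||a|-|b|\big|=\tfrac12\mathbb E\min(|a+b|,|a-b|).$$
At propensity $1/2$, the variables $a+b$ and $a-b$ are independent sums of uniform signs. By the Paley–Zygmund inequality, each cell contributes at least $c\sqrt{I/d}$. So $M\ge cU\sqrt{dI}-CdU$, and (1) absorbs the last term. ∎

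## Appendix C. Proof of the Upper Bound in Theorem 5.2

Write $\Lambda=\Lambda_d(P)$. Let $\mathcal B$ be the set of matrices of rank at most $d$ and Frobenius norm at most 1. Let $\|X\|_{(r)}^2$ be the sum of the $r$ largest squared singular values, so that $\|X\|_{(d)}=\max_{h\in\mathcal B}\langle h,X\rangle$. We estimate $Y$ in this norm and then truncate.

### C.1 One User at a Time

**Lemma C.1.** Let $\rho=\rho(p,W)$. Then $W=A_1+A_2$, where $\|A_1v\|_1\le\sqrt\rho\,\|v\|_2$ for all $v$, and $\|\operatorname{diag}(p)^{-1/2}A_2\|_F^2\le\rho$.

*Proof.* The program defining $\rho$ is strictly feasible. Duality gives a diagonal $D_1\succeq0$ and a matrix $D_2\succeq0$ with
$$WW^T\preceq D_1+D_2,\qquad\operatorname{tr}D_1+\sum_j(D_2)_{jj}/p_j=\rho.$$
Using the pseudoinverse, set $C_l=D_l^{1/2}(D_1+D_2)^+W$ and $A_l=D_l^{1/2}C_l$. Then $A_1+A_2=W$ and $\|C_l\|_{op}\le1$. Cauchy–Schwarz gives $\|A_1v\|_1\le\sqrt{\operatorname{tr}D_1}\,\|v\|_2$. The second claim follows from $A_2A_2^T\preceq D_2$. ∎

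For integers $m\ge1$, define
$$\Gamma=\sqrt{\Lambda L}+d^{5/2}L,\qquad\eta_m=\frac{\Gamma}{mL},\qquad\phi_{u,i}(t)=\min\Big\{|t|,\frac{t^2}{\eta_mP_{u,i}}\Big\}.$$
The *cost* of a matrix is $\psi_m(X)=\sum_{u,i}\phi_{u,i}(X_{u,i})$, and $\psi_{m,u}$ denotes the cost of row $u$. Each $\phi_{u,i}$ is 2-Lipschitz. Its square root is concave and increasing in $|t|$, so $\sqrt{\psi_m}$ obeys the triangle inequality.

Fix $W\in\mathbb R^{I\times d}$ with $\|W\|_{op}\le1$, and put $\rho_u=\rho(P_u,W)$. Apply Lemma C.1 to user $u$. Let $E_u(W,k)$ be spanned by the top $\min(k,d)$ right singular vectors of $\operatorname{diag}(P_u)^{-1/2}A_2$. Any further squared singular value is at most $\rho_u/(k+1)$. Hence
$$\psi_{m,u}(Wv)\le2\sqrt{\rho_u}\,\|v\|_2+\frac{2\rho_uL}{\Gamma}\quad\text{if }v\perp E_u(W,k)\text{ and }\|v\|_2^2\le\frac{k+1}m.\tag{3}$$
For vectors with $\sum_u\|v_u\|_2^2\le2$, the right sides sum to at most $2\sqrt{2\Lambda}+2\Lambda L/\Gamma\le5\Gamma$. The same statements hold with users and items exchanged.

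### C.2 Covering the Low-Rank Matrices

**Lemma C.2.** For $1\le m\le UI$, there is a set $\mathcal N_m$ with $\log|\mathcal N_m|\le CmL$ such that every $h\in\mathcal B$ has some $h'\in\mathcal N_m$ with $\psi_m(h-h')\le C\Gamma$.

*Proof.* We modify $h$ a bounded number of times, each at cost at most $C\Gamma$. Along the way we record a short description of the result. To *round* means to round toward zero to a multiple of $(UI)^{-6}$. Each rounding below changes the matrix by at most 1 in $\|\cdot\|_1$, and so costs at most $\Gamma$.

*Step 1: remove small items.* Set to zero each column of $h$ with squared norm below $1/m$. By the item version of (3) with $k=0$, this costs at most $5\Gamma$. At most $m$ columns remain.

Use the SVD to write the result as $VW^T$, where $\|V\|_F\le1$, $\|W\|_{op}\le1$, and $W$ has at most $m$ nonzero rows $w_i$. Multiply $W$ by $1-(UI)^{-3}$ and round it. This preserves these properties and costs at most 1. Note that $\sum_i\|w_i\|_2\le\sqrt{md}$.

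For the rows $v_u$ of $V$, record $k_u=\lfloor m\|v_u\|_2^2\rfloor$. Call user $u$ *active* if $k_u\ge1$, and put $r_u=\sqrt{(k_u+1)/m}$. There are at most $m$ active users. Over these users, $\sum r_u^2\le2$ and $\sum r_u\le\sqrt{2m}$.

*Step 2: sample a few items.* Include each item with $w_i\ne0$ in a set $Q$, independently with probability
$$\pi_i=\min\{1,\ \|w_i\|_2\sqrt m/d^{3/2}\}.$$
Then $\mathbb E|Q|\le m/d$. The sampled cost
$$\tilde\psi_u(v)=\sum_{i\in Q}\phi_{u,i}(\langle w_i,v\rangle)/\pi_i$$
has mean $\psi_{m,u}(Wv)$. For $\|v\|_2\le r_u$, each term with $\pi_i<1$ lies in $[0,b_u]$, where $b_u=r_ud^{3/2}/\sqrt m$. The other terms are deterministic, so the variance is at most $b_u\psi_{m,u}(Wv)$. By (T3), the deviation is at most $\frac12\psi_{m,u}(Wv)+2b_ut$, except with probability $2e^{-t}$.

Both costs are $2Id^{3/2}$-Lipschitz in $v$. The ball of radius $r_u$ has a net of mesh $r_u/(I\sqrt m)$ with at most $(3I\sqrt m)^d$ points. Take $t=CdL$, a union bound over these nets, and Markov's inequality for $|Q|$. We obtain a set $Q$ with $|Q|\le2m/d$ such that
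$$|\tilde\psi_u(v)-\psi_{m,u}(Wv)|\le\tfrac12\psi_{m,u}(Wv)+\delta_u,\qquad\delta_u=CdLb_u,\tag{4}$$
for all active $u$ and all $\|v\|_2\le r_u$. Over the active users, $\sum\delta_u\le Cd^{5/2}L\le C\Gamma$. Record $Q$ and $(w_i)_{i\in Q}$. These determine every function $\tilde\psi_u$.

*Step 3: compress the users.* For active $u$, choose by a fixed rule a subspace $\tilde E_u$ of dimension at most $k_u$ that minimizes
$$\max\{\tilde\psi_u(v):\ v\perp\tilde E_u,\ \|v\|_2\le r_u\}.$$
It depends only on what has been recorded. Compare it with $E_u(W,k_u)$, using (4) twice and then (3). Every $v\perp\tilde E_u$ with $\|v\|_2\le r_u$ satisfies
$$\psi_{m,u}(Wv)\le3\big(2\sqrt{\rho_u}\,r_u+2\rho_uL/\Gamma\big)+4\delta_u.$$
For inactive users, take $\tilde E_u=\{0\}$ and use (3) directly.

Replacing each $v_u$ by its projection onto $\tilde E_u$ thus costs at most $C\Gamma$ in total. Round and record the coordinates of these projections in fixed orthonormal bases. There are at most $\sum_uk_u\le m$ of them. The record now determines the new user factor $V'$, and $\|V'\|_F\le1$.

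*Step 4: compress the items.* From $V'$ alone, choose a $U\times d$ matrix $\bar V$ with orthonormal columns whose span contains the columns of $V'$. Then $V'W^T=\bar V\bar W^T$ with $\|\bar W\|_F\le1$. Record $l_i=\lfloor m\|\bar w_i\|_2^2\rfloor$, and project each $\bar w_i$ onto $E_i(\bar V,l_i)$. By the item version of (3), this costs at most $5\Gamma$. These subspaces are determined by the record. Round and record the at most $m$ coordinates. The record now determines the final matrix $h'$.

*Counting.* The sequences $(k_u)$ and $(l_i)$ each sum to at most $m$, so there are at most $(U+1)^m(I+1)^m$ choices for them. The rest of the record has at most $2m$ item indices and $4m$ rounded numbers in $[-1,1]$. Hence there are at most $e^{CmL}$ records. ∎

### C.3 The Learner

**Lemma C.3.** There is an estimator $\bar Y$ with $\mathbb E\|\bar Y-Y\|_{(d)}^2\le C\Gamma^2L^2$ for every $Y$.

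*Proof.* Let $J=\lceil\log_2(UI)\rceil$. For $h\in\mathcal B$ and $0\le j<J$, let $h_j\in\mathcal N_{2^j}$ be given by Lemma C.2. Let $h_J$ be $h$ with its entries truncated to multiples of $1/(UI)$. Put $h_{-1}=0$ and $X_j=h_j-h_{j-1}$.

We have $\psi_{2m}\le2\psi_m$, and (3) with $k=0$ gives $\psi_1(h)\le5\Gamma$. Hence $\psi_{2^j}(X_j)\le C\Gamma$ for $0\le j\le J$. Let $a_j$ keep those entries of $X_j$ whose absolute value is at most $\eta_{2^j}P_{u,i}$, with zeros elsewhere. Then
$$\|X_j-a_j\|_1\le C\Gamma,\qquad\sum_{u,i}(a_j)_{u,i}^2/P_{u,i}\le C\Gamma\eta_{2^j}.$$
As $h$ varies, $a_j$ takes at most $e^{C2^jL}$ values. Let $\mathcal A$ be the set of all these values for all $j$. It does not depend on $Y$ or $O$.

Let $\tilde Y_{u,i}=O_{u,i}Y_{u,i}/P_{u,i}$. The terms of $\langle a_j,\tilde Y-Y\rangle$ are independent and centered. They are bounded by $\eta_{2^j}$ and have total variance at most $C\Gamma\eta_{2^j}$. Apply (T3) with $t$ a large multiple of $2^jL=\Gamma/\eta_{2^j}$. A union bound gives
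$$\max_{a\in\mathcal A}|\langle a,\tilde Y-Y\rangle|\le C\Gamma$$
with probability at least $1-1/(UI)$.

Choose $\bar Y\in[-1,1]^{U\times I}$ to minimize $\max_{a\in\mathcal A}|\langle a,\tilde Y-\bar Y\rangle|$. On the event above, $|\langle a,\bar Y-Y\rangle|\le C\Gamma$ for all $a\in\mathcal A$, because $Y$ is itself a candidate. So for every $h\in\mathcal B$,
$$\langle h,\bar Y-Y\rangle\le2\|h-h_J\|_1+\sum_{j=0}^J\big(2\|X_j-a_j\|_1+C\Gamma\big)\le C\Gamma L.$$
The complementary event adds at most 4 to the expected squared norm. ∎

**Lemma C.4.** Let $\hat Y$ be the rank-$2d$ truncated SVD of any matrix $\bar Y$. For every $H$ of rank at most $d$,
$$\|Y-\hat Y\|_F^2-\|Y-H\|_F^2\le11\|\bar Y-Y\|_{(d)}^2.$$

*Proof.* Put $D=\hat Y-H$ and $T=\bar Y-\hat Y$. The left side equals
$$2\langle\bar Y-Y,D\rangle+2\langle T,H\rangle-\|D\|_F^2.$$
The Eckart–Young theorem, applied to $\hat Y+\sqrt2\,T$, gives
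$$\|D\|_F^2-2\sqrt2\,\langle T,H\rangle\ge\|\hat Y\|_F^2-\|\hat Y+\sqrt2\,T\|_{(d)}^2.$$
Suppose that $k$ of the top $d$ singular values of $\hat Y+\sqrt2\,T$ come from $\hat Y$. Then the right side is at least $\big((2d-k)-2(d-k)\big)\|T\|_{op}^2\ge0$. Since $D$ has rank at most $3d$, the excess loss is at most
$$2\sqrt3\,\|\bar Y-Y\|_{(d)}\|D\|_F-(1-1/\sqrt2)\|D\|_F^2.$$
Maximizing over $\|D\|_F$ proves the claim. ∎

Lemmas C.3 and C.4 give $M\le C\Gamma^2L^2\le C(\Lambda L^3+d^5L^4)$.

## Appendix D. Proof of the Lower Bound in Theorem 5.2

By symmetry, let $\Lambda=\Lambda_d^{\rm user}(P)$, attained by matrices $\Sigma_u$. By maximality, the $d$ largest eigenvalues of $S=\sum_u\Sigma_u$ sum to $\Lambda$. Let $\Pi$ project onto the corresponding eigenvectors. Then $\|\Pi^\perp S\Pi^\perp\|_{op}\le\Lambda/d$.

Put $\delta=1/40$. Let $G$ have independent Gaussian rows $g_u$ with mean zero and covariance $\delta\Sigma_u$. Let $\Xi$ be an independent matrix of independent standard normals. Set $X=G+\Xi$ and $Y=X/\sqrt{40L}$. The probability that some rating leaves $[-1,1]$ is at most $2(UI)^{-9}$.

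We may assume $\|\hat Y\|_F\le2\sqrt{UI}$, since otherwise zero is a better output for every admissible rating matrix. Let the learner output zero if it sees a rating outside $[-1,1]$. By Cauchy–Schwarz, inadmissible ratings then contribute at most $C$ to the expected excess loss.

The excess loss equals $\|Y\|_{(d)}^2-2\langle\hat Y,Y\rangle+\|\hat Y\|_F^2$. Condition on the data $Z$ and optimize over outputs of rank at most $2d$. This gives
$$40L(M+C)\ge\mathbb E\|X\|_{(d)}^2-\mathbb E\big\|\mathbb E[X\mid Z]\big\|_{(2d)}^2.\tag{5}$$
The first term is at least $\mathbb E\|X\Pi\|_F^2\ge\delta\Lambda$.

For the second term, let $\hat G=\mathbb E[G\mid Z]$. Its rows $\hat g_u$ are independent. Given the set $F$ of items observed for user $u$, Gaussian conditioning yields
$$\mathbb E[\hat g_u\hat g_u^T\mid F]=\delta^2(\Sigma_u)_{\cdot F}\big(\delta(\Sigma_u)_{FF}+\mathrm{Id}\big)^{-1}(\Sigma_u)_{F\cdot}\preceq\delta^2\Sigma_u\operatorname{diag}(O_u)\Sigma_u.$$
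Average over $F$ and use $\Sigma_u\preceq\operatorname{diag}(1/P_u)$. This gives $\mathbb E\hat g_u\hat g_u^T\preceq\delta^2\Sigma_u$. Jensen's inequality also gives $\mathbb E\max_u\|\hat g_u\|_2^2\le I\,\mathbb E\max_{u,i}G_{u,i}^2\le CIL$. By (T5),
$$\mathbb E\|\hat G\|_{(2d)}^2\le2\,\mathbb E\|\hat G\Pi\|_F^2+4d\,\mathbb E\|\hat G\Pi^\perp\|_{op}^2\le10\delta^2\Lambda+CdNL^2.$$
By Jensen's inequality and (T4), $\mathbb E\|\mathbb E[\Xi\mid Z]\|_{(2d)}^2\le CdN$.

The second term in (5) is thus at most $20\delta^2\Lambda+CdNL^2$. Therefore
$$\Lambda/80\le40L(M+C)+CdNL^2.$$
By (1), the right side is at most $CL^2M$. ∎

## Appendix E. Proof of Proposition 5.3

Let $\lambda=\sqrt{\Lambda_1(P)}$. We first show that $\kappa\le10\lambda$. By the minimax theorem,
$$\min_B\Big\{\|B\|_{op}+\frac1\lambda\max_i\sum_u\frac{(1-B_{u,i})^2}{P_{u,i}}\Big\}=\max_{X,z}\min_B\Big\{\langle X,B\rangle+\frac1\lambda\sum_{u,i}z_i\frac{(1-B_{u,i})^2}{P_{u,i}}\Big\}.$$
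Here $X$ ranges over the nuclear-norm unit ball and $z$ over probability vectors.

Fix $X$ and $z$. The SVD and Cauchy–Schwarz give $|X_{u,i}|\le x_uy_i$ for nonnegative vectors $x,y$ of norm at most 1. Apply Lemma C.1, for each user, to the vector $w_i=\sqrt{(y_i^2+z_i)/2}$. Projecting the $i$-th entry of $A_1$ onto $[0,w_i]$ increases neither part in absolute value. So we may write this entry as $B_{u,i}w_i$ with $B_{u,i}\in[0,1]$. With $\rho_u=\rho(P_u,w)$, the inner objective is then at most
$$\sqrt2\sum_ux_u\sqrt{\rho_u}+\frac2\lambda\sum_u\rho_u\le4\lambda.$$

Hence some $B$ has operator norm at most $4\lambda$, and column sums of $(1-B)^2/P$ at most $4\lambda^2$. Take its entrywise maximum with the analogous matrix for rows. The operator norm is monotone on nonnegative matrices, so $\kappa\le8\lambda+2\lambda$.

Now consider the weights of Section 5.2. Over the weights that exceed $\kappa$, the line sums of $\omega P\le\omega^2P/\kappa$ are at most $\kappa$. By the Schur test, removing them adds at most $\kappa$ to the operator norm of the bias. Thus $\bar Y=(\omega_{u,i}O_{u,i}Y_{u,i})$ satisfies $\|\mathbb E\bar Y-Y\|_{op}\le2\kappa$. By (T6), $\mathbb E\|\bar Y-Y\|_{(d)}^2\le Cd\kappa^2L^2$. Lemma C.4 completes the proof. ∎

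## Appendix F. Proof of Proposition 5.4

Split a unit vector $w$ into its parts inside and outside the niche of user $u$. This gives
$$\rho(P_u,w)\le2\Big(\sum_{i\in\text{niche}(u)}|w_i|\Big)^2+4.$$
Summing over users yields $\Lambda_1\le2k^2+4n=5n$. Proposition 5.3 gives the upper bound.

For the lower bound, group the niches into two genres of $k^2$ users and $k^2$ items each. Let the ratings be 1 within a genre and 0 across genres. For $a\in\{1,2\}$, obtain $Y^a$ by setting the own-niche entries of genre $a$ to zero. Both matrices have operator norm $k^2$, while their average has operator norm $k^2-k/2$. For any output of rank at most one, the two excess losses therefore average at least
$$k^4-(k^2-k/2)^2\ge\tfrac34k^3.$$
With probability at least $1/2$, no own-niche entry is observed, and both matrices produce the same data. The excess loss of such an output is never negative. So one of the two matrices forces expected excess MSE at least $3k^3/(8n^2)\ge cn^{-1/2}$. ∎
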